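# The Critical Population of the Three-Group Evolutionary Minority Game: Rigorous Bounds With and Without Payoff Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-group evolutionary minority game, each of $N$ agents receives a reward $R<1$ or pays a fine 1, and redraws its strategy uniformly when its wealth falls below $d<0$. We prove bounds on the number of agents $N_c$ at which the long-run population passes from segregation to clustering. We take $R$ close to 1 and $|d|$ larger than a fixed power of $1/(1-R)$. If the payoffs carry independent noise of any fixed small size, then for large $|d|$ the transition exists, and $N_c=d^2/(1-R)^2$ up to a power of $\log|d|$. Without noise, the population already clusters when $N$ exceeds $d^2$ times a power of $\log|d|$. This proves, up to logarithms, the clustering half of the intermittency correction predicted by Chen, Wang and Yuan, and shows that weak noise removes the correction. We do not prove segregation at exactly zero noise.

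## I. Introduction

Agents who compete for a scarce resource create the environment to which they must adapt. The minority game of Challet and Zhang [1] is a basic model of this feedback. Its evolutionary version (EMG) asks whether selection favors extreme or cautious behavior.

Johnson, Hui, Jonson and Lo [2] found in simulations that the population segregates into opposing extreme groups. Lo, Hui and Johnson [3] traced this to market impact, using a balance between lifespans and populations due to D'Hulst and Rodgers [4]. Hod and Nakar [5] found that cautious agents can prevail when the reward is smaller than the fine. They also observed persistent oscillations, which put mean-field assumptions in doubt, and Burgos, Ceva and Perazzo [6] stressed the role of the updating rule. Chen, Wang and Yuan [7] explained the transition as a competition between market impact and market inefficiency, and predicted $N_c\sim d^2/(1-R)^2$. For the game with three groups they argued that a gap in the wealth distribution changes this law to $N_c\sim d^2$ [8]. These results rest on simulations and approximations. We know of no published proof of the transition or of either law.

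Here we study the finite stochastic game over an infinite time horizon, with no assumption on its oscillations. We prove the first law, up to logarithms, when a weak payoff noise blurs the gap. For the noiseless game we prove the upper bound in the second law, again up to logarithms. The two games therefore have different critical populations. The separation of impact from inefficiency, and the idea of following the gap, come from Refs. [7,8].

## II. Phenomenology of the Three-Group Game and Main Results

There is an odd number $N$ of agents. Each has a gene $p\in\{0,1/2,1\}$, its probability of following the common prediction. Write $a_i=1$ if agent $i$ follows the prediction and $a_i=-1$ otherwise. Payoffs depend only on these signs, so the recorded history plays no role [3,9]. Agents with $p=1$ and $p=0$ are called $+$ and $-$ agents, or *extreme* agents. The others are *cautious*. The three group sizes are $N_+,N_-,N_m$.

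Put
$$D=|d|,\qquad \mu=\frac{1-R}{2},\qquad \gamma=\frac{1+R}{2}.$$
The *reserve* $w_i$ of an agent is its wealth minus $d$. In round $t$, which leads from time $t$ to time $t+1$,
$$w_i\longmapsto w_i-\mu-\gamma a_i\xi_t+\epsilon\zeta_{i,t},\qquad \xi_t=\operatorname{sgn}\sum_j a_j. \tag{1}$$
The $\zeta_{i,t}$ are independent fair signs. For $\epsilon=0$ these are the payoffs of Ref. [8]: $R$ for the minority and $-1$ for the majority.

An agent whose reserve becomes negative *dies* at time $t+1$. A new agent is *born* in its place, with reserve $D$ and a uniformly chosen gene. Initially all reserves equal $D$ and the genes are arbitrary. We always assume
$$0.9\le R<1,\qquad D\ge5,\qquad 0\le\epsilon\le 1/100 .$$

Let $\underline N_m$ and $\overline N_m$ be the lower and upper limits of $T^{-1}\sum_{t<T}\mathbb E N_m(t)$ as $T\to\infty$. The population *clusters* if $\underline N_m>N/3$ and *segregates* if $\overline N_m<N/3$.

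**Theorem 1.** *For all these parameters, including $\epsilon=0$,*
$$\underline N_m-\frac N3\ \ge\ \frac{2N}{45(D+2)}-\frac{2\sqrt N}{1-R}.$$

In the next two theorems, $R_0<1$, $A$ and $c>0$ are absolute constants.

**Theorem 2.** *Let $R\ge R_0$, $\epsilon>0$ and $L=\epsilon^{-1}\log D$. If $\min(D,N)\ge(L/\mu)^A$ and $N\le D^3$, then*
$$\overline N_m-\frac N3\ \le\ \frac{L^{15}N}{D}-\frac{\sqrt N}{10(1-R)}.$$

**Theorem 3.** *Let $\epsilon=0$ and $D\ge\mu^{-A}$. If $N\ge D^2(\log D)^A$, then*
$$\underline N_m-\frac N3\ \ge\ \frac{cN}{D}.$$

Theorems 1 and 2 locate the transition. Fix $\epsilon>0$, let $D$ be large, and suppose that $R\ge R_0$ and $\mu\ge D^{-1/(2A)}$. Then the population
$$\text{segregates for }\ D\le N\le L^{-31}\frac{d^2}{(1-R)^2},\qquad\text{clusters for }\ N>\Big[\frac{45(|d|+2)}{1-R}\Big]^2 .$$
Now take $\mu=D^{-1/(2A)}$ and $N$ close to $D^2/\mu$. With noise the population segregates. Without noise it clusters, by Theorem 3.

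## III. Wealth Balance and the Onset of Clustering

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\langle Y\rangle=T^{-1}\sum_{t<T}\mathbb EY_t$. Relations between such averages hold up to terms that vanish as $T\to\infty$.

### A. The balance equation

Let $S=N_+-N_-$, and let $Q$ be the sum of the cautious agents' signs. Since $N$ is odd, $|Q|\ne|S|$. Conditionally on the current state, define the *bias* $h=\mathbb E\xi$ and the *impact* $I=\mathbb E\,\xi Q$. By symmetry of $Q$,
$$|h|=\mathbb P(|Q|<|S|),\qquad I=\mathbb E\big[|Q|;\,|Q|>|S|\big].$$
Since $\sqrt{N_m/3}\le\mathbb E|Q|\le\sqrt{N_m}$, we obtain
$$|S|-I\le\mathbb E\,\xi S\le|S|,\qquad \frac{N_m}{\sqrt{3N}}-|S|\le I\le\sqrt N. \tag{2}$$

For a time interval $(r,t]$, let $B(r,t]$ count all births and $k^\pm(r,t]$ count the deaths of $\pm$ agents. Let $\beta(r,t]$ be the number of $+$ births minus the number of $-$ births. Then
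$$S_t-S_r=k^-(r,t]-k^+(r,t]+\beta(r,t]. \tag{3}$$
For the single round $t$ we write $B_t$, $\beta_t$ and $k_t=k_t^++k_t^-$. Winners cannot die, so
$$\xi_tk_t=S_t-S_{t+1}+\beta_t. \tag{4}$$
Here $\beta_t$ has mean zero given everything that precedes the drawing of the new genes.

Let $W_e$ and $W_m$ be the total reserves of the extreme and cautious agents, and let $W=W_e+W_m$. A cautious agent has drift $-\mu-\gamma I/N_m\le-\mu$. By Azuma's inequality it survives $n\ge2D/\mu$ rounds with probability at most $e^{-c\mu^2n}$. Hence $\mathbb EW_m$ is bounded in time.

The *overshoot* of a death is the amount by which the reserve falls below zero. Let $O_e$ and $O_m$ be the total overshoots of extreme and cautious agents in a round. The new reserves cancel in the mean of $Z=W_e-2W_m$, so (1) gives
$$\mu\langle3N_m-N\rangle=\langle Z_{t+1}-Z_t\rangle+\langle\gamma\xi S-O_e\rangle-2\langle\gamma I-O_m\rangle. \tag{5}$$
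Similarly, $W\ge0$ and the boundedness of $\mathbb EW_m$ give
$$\frac{\mu N}{D+2}\le\langle B\rangle\le\frac{3(\mu N+\sqrt N)}{D},\qquad\langle k\rangle=\frac23\langle B\rangle. \tag{6}$$

### B. Proof of Theorem 1

The overshoot prolongs the lives of extreme agents, and we must show that their losses outweigh it. Consider the extreme group that loses round $t$. Its latest wins (W) and losses (L), ending with that round, determine a number $y_t$:

| Row | Latest results | Overshoot at most | $y_t$ |
|---|---|---|---|
| 1 | WWL | no death is possible | $-0.35$ |
| 2 | LWL | $1-R+2\epsilon$ | $0.45$ |
| 3 | WWLL | $2-2R+4\epsilon$ | $0.55$ |
| 4 | LWLL or LLL | $1+\epsilon$ | $1.25$ |

A dying agent has played all these rounds, because $D\ge5$. The table gives $O_e\le(y_t-1/5)k_t$.

If $\xi_t=\xi_{t-1}$, row 1 leads to row 3 and the other rows lead to row 4. If $\xi_t\ne\xi_{t-1}$, rows 1 and 2 lead to row 2, and rows 3 and 4 lead to row 1. In every case
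$$0\le y_t-\xi_t\xi_{t-1}y_{t-1}\le0.9 .$$
Multiplying (4) by $y_t\xi_t$ and summing by parts gives $\langle yk\rangle\le0.9\langle|S|\rangle$.

The first term on the right of (5) is asymptotically nonnegative. Using (2) and $\gamma\ge0.95$, we get
$$\mu\langle3N_m-N\rangle\ \ge\ \tfrac15\langle k\rangle+\tfrac1{20}\langle|S|\rangle-3\langle I\rangle. \tag{7}$$
Theorem 1 follows from (6) and $I\le\sqrt N$. ∎

### C. Typical behavior

From now on $N\le D^3$ and $D\ge\mu^{-A}$, with $A$ large. Put
$$\lambda=\lceil(\log D)^2\rceil,\qquad T_1=\lceil2D/\mu\rceil .$$
A statement holds *typically* if, in any fixed window of at most $D^6$ rounds, it holds throughout with probability at least $1-D^{-100}$. The Azuma–Hoeffding inequality and union bounds show that the following hold typically.

* **(T1)** Among any $n$ consecutive births, each group receives at least $n/4-\lambda$, and $|\beta|\le\sqrt{\lambda n}$.
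* **(T2)** Every cautious agent has age less than $T_1$ and reserve at most $2D$. Also $|Q|\le\sqrt{\lambda N}$.
* **(T3)** The total noise received by an agent in $n$ consecutive rounds is at most $\sqrt{\lambda n}$ in absolute value.

Define
$$X_t=\sum_{s<t}\xi_s,\qquad U_t=\mu t+\gamma X_t,\qquad V_t=\mu t-\gamma X_t .$$
Apart from noise, $U$ and $V$ are the cumulative losses of $+$ and $-$ agents.

We call $U_t$ the *level* of a birth at time $t$. The level is known before the gene is drawn, and its increments take only polynomially many values in a window. So (T1) also holds, simultaneously for all $x$, for the births at levels at least $x$. The same is true with $V$ in place of $U$.

## IV. Segregation in the Presence of Noise

Assume the hypotheses of Theorem 2, with $\mu$ below a small absolute constant. Each power of $L/\mu$ that occurs below is then negligible compared with $\sqrt D$ and $\sqrt N$. All statements have mirror versions with $+$ and $-$ exchanged.

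Put $K=\sqrt N/100$. If $S>K$, then $h\ge\mathbb P(|Q|\le K)\ge3v$ for an absolute constant $v>0$. For $\mu\le v/2$, Azuma's inequality gives one more typical property.

* **(T4)** Over $n$ consecutive rounds that each start with $S>K$, a $-$ agent gains at least $vn-\lambda$, and a $+$ agent loses at least $vn-\lambda$.

This force restores the balance only when agents of the larger group reach the threshold. We must show that enough of them are close to it.

### A. Smoothing of the wealth distribution

Let $n_t^\pm(x)$ be the number of $\pm$ agents with reserve less than $x$. Put
$$\tau(\nu)=\big(\lambda\nu\lceil\lambda/\epsilon\rceil\big)^2,\qquad \tau=\tau(\lambda).$$

**Lemma 1.** *Typically:*

*(a) If $n_t^\pm(2\lambda)\ge K$, then $k^\pm(t-\tau(\nu),t]\ge\nu\,n_t^\pm(2\lambda)$, both for $\nu=\lambda$ and for $\nu=\lceil\mu^{-21}\rceil$.*

*(b) If $k^\pm(t-\tau,t]\ge K$, then $n_t^\pm(5\tau)\ge k^\pm(t-\tau,t]/10$.*

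*Proof.* We use windows of length $\sigma\ll\min(D,K)$ ending at $t$. Agents born in such a window cannot die or come near the threshold in it.

Condition on the state at the start of the window, and prescribe a sequence of $\sigma$ outcomes $\xi$. Let the reserves of the $+$ agents follow (1) with these outcomes, ignoring deaths. These reserves are independent. Suppose that events $E_i,E_i'$ concerning agent $i$ satisfy
$$\mathbb P(E_i')\ge\kappa\big(\mathbb P(E_i)-2e^{-\lambda/2}\big).$$
By Chernoff's bound, the numbers of these events that occur satisfy
$$\#E'\ge\tfrac\kappa4\,\#E-C(\kappa+1)\sigma \tag{8}$$
except with probability $e^{-\sigma-\lambda}$. A union bound over the $2^\sigma$ sequences makes (8) valid for the actual outcomes.

If $\Sigma$ is a sum of $n$ fair signs, then $\mathbb P(|\Sigma|>\sqrt{\lambda n})\le2e^{-\lambda/2}$. For possible values $|s|\le\sqrt{\lambda n}$ and for $|i|\le10\sqrt n/\lambda$,
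$$\tfrac12\le\frac{\mathbb P(\Sigma=s+2i)}{\mathbb P(\Sigma=s)}\le2, \tag{9}$$
since the logarithm of this ratio is $O(|i|(|s|+|i|)/n)$.

For (a), take $\sigma=\tau(\nu)$ and $j=\lceil\lambda/\epsilon\rceil$. Let $E_i$ say that the final reserve lies in $[0,2\lambda)$, and $E_i'$ that it is negative. Lowering the sum of the noise signs by $2j,4j,\dots,20\nu j$ maps the values in $E_i$ to disjoint sets of values in $E_i'$. By (9), we may take $\kappa=5\nu$ in (8). Every agent counted by $E'$ has died in the window.

For (b), take $j=\lceil\tau/\epsilon\rceil$ and $\sigma=(\lambda j)^2+\tau$. Let $E_i$ say that the reserve first becomes negative in the last $\tau$ rounds. It then lies in $[-2\tau,2\tau]$ throughout those rounds. Change $j$ uniformly chosen minus signs to plus signs in the first $(\lambda j)^2$ rounds. The new path stays nonnegative and ends below $5\tau$; call this event $E_i'$. By (9), we may take $\kappa=1/2$. ∎

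### B. Large imbalances are short-lived

Put $T_v=\lceil2D/v\rceil$.

**Lemma 2.** *Typically, every interval $[t_a,t_b]$ longer than $\tau$ contains a time $t_0$ with $B(t_a,t_0]\le\lambda N$ such that, for $t_0<t\le t_b$,*
$$|S_t|\le\mu^{20}N, \tag{10}$$
$$|S_t|\le2K+2B(t-C\lambda\tau,t]+\max_{t-T_v\le u\le t}|\beta(u,t]|. \tag{11}$$

*Proof.* An *excursion* is a maximal run of times in $[t_a,t_b]$ with $S>K$, or with $S<-K$. It is *initial* if it starts by time $t_a+\tau$. By (T4), agents born into the smaller extreme group survive the excursion. So by (T1), an excursion contains at most $5N$ births.

Consider a non-initial excursion with $S>K$, starting at time $r+1$. Its *weight* is $a=n_r^-(2\lambda)$. By (T4), at most $a$ agents of type $-$ die during it, and they all die by time $r+\tau$. With $K'=\sqrt{5\lambda N}$, equation (3) gives, throughout the excursion,
$$K<S_t\le K+k^-(r,t]-k^+(r,t]+K',\qquad k^-(r,t]\le a. \tag{12}$$
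At most $N$ deaths occur in $D/2$ rounds, so Lemma 1(a) gives $a\le\max(K,\mu^{21}N)$. This proves (10) outside the initial excursions.

Suppose that $a<K$. For $t$ in the excursion put $u=\max(r,t-T_v)$. By (T4), the $+$ agents born in $(r,u]$ are dead at time $t$. Hence $S_t\le K+a+\beta(u,t]$, which gives (11).

Call the excursion *heavy* if $a\ge K$. Then $a+K+K'\le10^{-4}\lambda a$. Say that it has *depth at most $x$* if $n_r^+(x)\ge\lambda a/1000$. In that case (12) shows that one of these $+$ agents survives the excursion. For $\lambda\le x\le\lambda\tau$ this has two consequences.

* The excursion lasts at most $Cx$ rounds, by (T4).
* From time $r$ to any time in the excursion, a $-$ agent gains at most $x+\tau$. Indeed, the survivor loses at most $x$, the two agents' noiseless payoffs have a negative sum, and their noises total at most $2\sqrt{C\lambda x}\le\tau$.

We bound the depth by going back in time. Put $s=r-\tau$. Lemma 1(a) gives $k^-(s,r]\ge\lambda a$. If $k^+(s,r]\ge\lambda a/100$, then the depth is at most $5\tau$ by Lemma 1(b).

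Otherwise (3) gives $S_s\le-0.9\lambda a$. So $s$ lies in an excursion of the opposite sign, which we call the *parent*. Suppose that the parent is not initial and starts at $r'+1$. The mirror version of (12) gives $k^+(r',s]\ge0.8\lambda a$. In particular, the parent has weight at least $2a$.

These deaths occur by time $r'+\tau<r$. By Lemma 1(b), at least $0.08\lambda a$ agents of type $+$ have reserve below $5\tau$ at that time. Fewer than $\lambda a/100$ of them die by time $r$, since such deaths can occur only in $(s,r]$. Their reserves at time $r'$ were below $7\tau$.

If the parent has depth at most $x'\in[\lambda,\lambda\tau]$, these agents gain at most $x'+\tau$ from $r'$ to $s$. They gain at most $2\tau$ from $s$ to $r$. So our excursion has depth at most $x'+10\tau$.

Weights at least double along a chain of parents, so a chain has at most $\log_2N+2$ members. If it does not reach an initial excursion, all its depths are at most $\lambda\tau$. Its excursions then last at most $C\lambda\tau$ rounds, and (11) follows from (3).

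Finally, let $t_0$ be the later of $t_a+\tau$ and the end of the last excursion that is initial or descends from an initial one. Then $[t_a,t_0]$ is covered by $O(\log N)$ excursions and intervals of length at most $\tau$. It therefore contains at most $\lambda N$ births. ∎

### C. Wealth does not accumulate

To use (5), we must rule out a few extreme agents becoming ever richer. We use a drift argument of Foster's type [10]. Put
$$\Phi=\max_iw_i+\frac{8W}{\mu N},\qquad T_0=\lceil D(\lambda/\mu)^4\rceil .$$
By (T3), an agent's noise over at most $2T_0$ rounds is at most $D/100$. The noiseless payoffs total at most $-\mu N$ in each round. So typically, for $0\le t-r\le2T_0$,
$$\Phi_t-\Phi_r\le-6(t-r)+\frac{9D}{\mu}\Big(1+\frac{B(r,t]}{N}\Big). \tag{13}$$

**Lemma 3.** *There is $M=CD/\mu^2$ such that typically $\Phi_{t_b}\le\max(M,\Phi_{t_a}-1)$ whenever $t_b=t_a+T_0$.*

*Proof.* We work inside $[t_a,t_b]$. Take $t_0$ from Lemma 2 and put $t_1=t_0+T_1$.

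*Step 1. If $s\ge t_1$ and $N_m(s)\ge N/100$, there is $r\in[s-T_1,s]$ with $B(r,s]\ge N/200$ and $|U-U_s|\le30D$ on $[r,s]$.*

Call an interval *short* if its length is at most $D/100$. Suppose that a short interval ending at $z>t_0$ contains $b\ge\mu^{12}N$ births. Let $z''$ be the first later time at which $U\ge U_z+1.2D$ or $V\ge V_z+1.2D$. Then $z''-z\le1.2D/\mu+1$, and $|X-X_z|\le2D$ on $[z,z'']$.

Suppose that $z''\le t_b$, and that it is $U$ which reaches its bound. At least $b/5$ of the newborn agents are of type $+$. They all die by $z''$, at times when $U\ge U_z+0.98D$. Some short subinterval of $(z,z'']$, ending at $z'$ say, contains at least $\mu^2b$ of these deaths.

By (3) and (10), a $-$ agent also dies in this subinterval. Either it was alive at $z$, or it was born later, when $V\ge V_z-1.2D$. In both cases $V\ge V_z-0.21D$ at its death. Therefore
$$2\mu(z'-z)=(U+V)_{z'}-(U+V)_z\ge0.75D,$$
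so $z'-z\ge T_1/6$. We may repeat the argument from $z'$. If $b\ge\mu^2N$, at most six applications give $|X-X_z|\le12D$ on $[z,\min(z+T_1,t_b)]$.

By (T2), the interval $(s-T_1,s]$ contains at least $N/100$ births. Divide it into at most $210/\mu$ short intervals. Those with fewer than $\mu^2N$ births hold at most $N/200$ births in total. Let $r$ be the start of the first of the remaining intervals.

*Step 2. Suppose that $U<x+JD/2$ on $(r,t]$, and that $n_0$ births in $(r,t]$ have level at least $x$. Let $H$ of these be $+$ agents still alive at $t$. Then $n_0\le4^{J+1}(H+\lambda)$.*

Let $n_j$ count the births in $(r,t]$ at levels at least $x+jD/2$. When a $+$ agent dies, its replacement is born at a level at least $D/2$ above its own. So (T1) gives $n_{j+1}\ge n_j/4-\lambda-H$. Since $n_J=0$, the claim follows.

*Step 3. Call $t\ge t_1$ busy if $N_m(t)\ge N/25$. At a busy time, $U_t\ge\max_{[t_1,t]}U-CD$.*

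Take $u$ between $U_t$ and this maximum. Let $s$ be the last time in $[t_1,t]$ with $U_s\ge u$. Then $U\le u+1$ on $[s,t]$. Since $N_m+2N_+=N+S$, inequality (10) gives
$$N_m(s)+2\big(N_+(s)-N_+(t)\big)\ge3N/100 .$$
So either Step 1 applies at $s$, or at least $N/100$ agents of type $+$ alive at $s$ die by $t$. Such deaths occur when $U\ge u-D/100$.

In both cases some interval ending at $t$ has $U\le u+31D$ and contains $N/200$ births at levels at least $u-30D$. By Step 2, at least $cN$ agents alive at $t$ were born at levels within $31D$ of $u$. This is possible for only $C$ values of $u$ spaced $63D$ apart.

*Step 4. The running maximum of $U$ from time $t_1$ rises by $D$ within any $C$ busy times that are at least $T_1$ apart.*

Let $s_1<\dots<s_j$ be such times, and let $u$ be the running maximum at $s_1$. By Steps 1 and 3, each $(s_{i-1},s_i]$ contains $N/200$ births at levels at least $u-CD$. If $U<u+D$ up to $s_j$, then Step 2 with $H\le N$ bounds $j$ by a constant.

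Steps 1–4 also hold for $V$.

*Step 5. The drift of $\Phi$.*

Divide $(t_1,t_b]$ into periods of length $T_1$ and a remainder. Any $T_1$ rounds contain at most $CN/\mu$ births. Call a period *active* if it contains at least $N$ births.

An active period contains a busy time. Indeed, let $M'$ be the maximum of $N_m$ over the period, endpoints included. Following $W_m$ through the period and using (T1)–(T3), we find
$$2DM'\ge0.99DN/5-DM'/100-\mu T_1M'-T_1\sqrt{\lambda N}.$$
This gives $M'\ge N/25$.

Let $n$ be the number of active periods. If $n\le(\lambda/\mu)^2$, then (13) gives
$$\Phi_{t_b}-\Phi_{t_a}\le-6T_0+4.5T_0+CD\lambda^2/\mu^4\le-1 .$$

Otherwise let $t_2$ be a busy time in the last active period. By Step 3, extreme agents born after $t_1$ have reserve at most $CD$ at $t_2$. By Steps 3 and 4, older extreme agents have lost at least $cnD-CD$ since $t_1$. Together with (T2), this gives
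$$\Phi_{t_2}\le\max\big(CD/\mu,\ \Phi_{t_1}-cnD+CD/\mu\big).$$
By (13), $\Phi$ rises by at most $CD\lambda/\mu^2$ from $t_a$ to $t_1$, and by at most $CD/\mu^2$ from $t_2$ to $t_b$. Since $n>(\lambda/\mu)^2$, the lemma follows. ∎

### D. Proof of Theorem 2

Put $\Psi_j=(\Phi_{jT_0}-M)_+$, with $M\ge\Phi_0$. Typically $\Psi_{j+1}\le\Psi_j-\mathbf 1\{\Psi_j\ge1\}$, and always $\Psi_{j+1}\le\Psi_j+D^3$. Hence
$$\mathbb E\Psi_j+\sum_{i<j}\mathbb P(\Psi_i\ge1)\le jD^{-90}.$$
In particular $\langle Z_{t+1}-Z_t\rangle\le1$.

If $\Psi_j<1$, apply Lemma 2 on $[jT_0,(j+2)T_0]$. By (13) and $\Phi\ge0$, we have $t_0<(j+1)T_0$. So (11) holds at all times except an expected fraction $D^{-80}$.

By Doob's inequality, the last term of (11) has mean at most $4(\mathbb EB(t-T_v,t])^{1/2}$. By (6), $\langle B\rangle\le6\mu N/D$. For small $\mu$ this gives
$$\langle|S|\rangle\le2K+C\sqrt{\mu N}+C\lambda\tau\frac{\mu N}{D}+1\le3K+C\lambda\tau\frac{\mu N}{D}.$$
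Now (2) and (5) yield
$$\mu\langle3N_m-N\rangle+\frac{\langle N_m\rangle}{\sqrt N}\le1+3\langle|S|\rangle+4\langle B\rangle\le\frac{\sqrt N}{10}+C\lambda\tau\frac{\mu N}{D}.$$
Subtracting $\sqrt N/3$ from both sides,
$$(3\mu+N^{-1/2})\big(\langle N_m\rangle-N/3\big)\le C\lambda\tau\frac{\mu N}{D}-\frac{\sqrt N}{5}.$$
Since $N^{-1/2}\le\mu$ and $C\lambda\tau\le L^{15}$, the theorem follows. ∎

## V. Persistence of the Gap and the Intermittency Correction

Now let $\epsilon=0$. If $\mu\ge\lambda^{-5}$ or $N>D^3$, Theorem 3 follows from Theorem 1. We therefore assume the contrary, and put
$$g=\lceil1/(\mu\lambda^3)\rceil,\qquad\delta=\frac1{100g},\qquad q=10^{-6}.$$
Then $\lambda^2\le g\le D^{1/A}$ and $\mu g\le2\lambda^{-3}$.

### A. The cost of the gap

We follow a capped version of the gaps of Ref. [8]. Let $G_0^\pm=0$ and
$$G_{t+1}^+=\min\big\{4g,\ (G_t^+-U_{t+1}+U_t)_+\big\}.$$
Define $G^-$ in the same way with $V$, and put $G=G^++G^-$. Every $\pm$ agent has reserve at least $G^\pm$.

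A *hit* on the $+$ side occurs at time $t+1$ if $U_{t+1}-U_t>G_t^+$, and similarly on the $-$ side. Extreme agents die only at hits on their own side, and that gap is then zero. Hence
$$k_tG_{t+1}=(G^-_{t+1}-G^+_{t+1})\,\xi_tk_t .$$
The difference $G^--G^+$ is bounded and changes by at most 2 per round. Inserting (4) and summing by parts gives
$$\langle k_tG_{t+1}\rangle\le2\langle|S|\rangle. \tag{14}$$
So a wide gap forces a large imbalance.

Call a round *free* if $|h|\le1-4q$. In any other round $\mathbb P(|Q|>|S|)<4q$. The Paley–Zygmund inequality then gives $S^2\ge N_m/2$, and the Cauchy–Schwarz inequality gives $I\le2\sqrt{qN_m}$. Thus
$$I\le\sqrt N\,\mathbf 1_{\rm free}+0.003\,|S|. \tag{15}$$

### B. A narrow gap is rare in free rounds

**Lemma 4.** *Typically, if $G<4g$ throughout $[r,t]$, then $G_t\ge G_r-g$, and $[r,t]$ contains at most $g^4$ free rounds.*

*Proof. Step 1. Random walk estimates.*

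Consider a walk $Y$ with steps $\pm1$ whose conditional drift stays within $\delta$ of a constant $h$. Started at $y$, its mean exit time from $(0,10g)$ is at most $Cyg$.

For $h\le-2\delta$ this follows from optional stopping. Otherwise, comparison with a walk of constant drift shows that it exits at the top with probability at most $Cy(|h|+\delta)$. We then apply optional stopping to $Y$ if $h\ge2\delta$. If $|h|<2\delta$, we apply it to $Y^2$, whose drift is at least $0.4$.

Call a time interval *steady* if the bias stays within $\delta$ of its initial value. A displacement of $X$ by $5g$ within $Cg^2$ rounds makes one gap reach $4g$. The walk estimate and Azuma's inequality therefore show that typically, while $G<4g$:

* **(i)** A steady interval lasts at most $\lambda g^2$ rounds.
* **(ii)** An interval on which $h\ge1/2$ throughout, or $h\le-1/2$ throughout, lasts at most $20g$ rounds.

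A *push* occurs when the side just hit also loses the next round. A hit is *soft* if a push has conditional probability greater than $q$, and *hard* otherwise.

The *duration* of a soft hit is the time until the next hit, the loss of steadiness, or $G\ge4g$, whichever comes first. We cap it at $\lambda g^2+1$. By the walk estimate with $y=1$, its conditional mean is at most $Cg$. Chernoff's bound for adapted sequences shows that typically:

* **(iii)** Any $n$ consecutive soft hits produce at least $qn/2-\lambda$ pushes, and have total duration at most $Cgn+C\lambda^2g^2$.

*Step 2. Cautious agents do not die in bursts.*

We claim that typically, an interval of at most $D^{1/4}$ rounds containing the time $s$ has at most
$$4D^{-1/9}N_m(s)+3\lambda \tag{16}$$
cautious deaths.

The agents who die have reserve below $D^{1/4}$ at the start of the interval. They are among the $M'$ cautious agents alive $\lfloor D/2\rfloor$ rounds before that start.

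Choose $2\lambda$ of these $M'$ agents and pair them. Exchanging two opposite signs within a pair does not change $\xi$. So, until one of the chosen agents dies, the $\lambda$ differences of reserves are independent lazy random walks. All $2\lambda$ agents are alive with reserve below $D^{1/4}$ at the start of the interval with probability at most $(CD^{-1/4})^\lambda$.

Apply Markov's inequality to the number of such sets of $2\lambda$ agents. The probability of more than $M'D^{-1/9}+2\lambda$ deaths is at most $(CD^{-1/36})^\lambda$. Finally $N_m(s)\ge M'/4-\lambda$ by (T1), because every agent lives more than $D$ rounds. This proves (16).

Suppose that such an interval ends at $s$, contains no hit, and contains $b$ cautious deaths. Then $S$ changes by at most $\sqrt{\lambda b}$, and $N_m$ drops by at most $b$. No value of $Q$ has probability above $C/\sqrt{N_m}$, so the bias changes by at most $C\sqrt{\lambda b/N_m(s)}$. By (16), this is at most $\delta$ unless $N_m(s)\le g^4$.

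*Step 3. Cutting the interval.*

Cut $[r,t]$ at every hit. Make an *extra cut* at any other time at which the bias differs by more than $\delta$ from its value at the previous cut, counting $r$ as a cut. By (i), each piece has length at most $\lambda g^2+1$.

Let $s$ be the last extra cut. By Step 2, $N_m(s)\le g^4$. By (T1), the preceding $D$ rounds contain at most $5g^4$ births. An interval without births is steady, so (i) gives $s-r\le g^7$. By (16), $(r,s]$ contains at most $4\lambda$ cautious deaths. Each extra cut requires one, so there are at most $4\lambda$ extra cuts.

Call a piece *exceptional* if it is the first piece, the last piece, or adjacent to an extra cut. There are at most $C\lambda$ such pieces, of total length at most $C\lambda^2g^2$. Every other piece runs from one hit to the next.

A *dash* is a maximal succession of non-exceptional pieces that begin with hard hits on the same side. It contains no free round, and by (ii) it lasts at most $20g$ rounds.

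*Step 4. Rounding the gap.*

Let $f$ equal $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$, and let it be linear in between. Put $F=f(G/\gamma)$. In any round $G$ drops by at most $2\mu$, so $F$ drops by at most $5\mu$. A push raises $G$ by $R$, and raises $F$ by at least $1-5\mu$.

A dash that ends with a hit on the opposite side does not lower $F$. To see this, let the dash start on the $+$ side, and let $X$ fall by the integer $j$ in its last piece. Since that piece ends with a hit on the $-$ side,
$$G_{\rm start}\le\gamma j+60\mu g,\qquad G_{\rm end}\ge\gamma j-20\mu g,$$
where the subscripts refer to the whole dash. Hence $F_{\rm start}\le j\le F_{\rm end}$.

Let $n$ be the number of soft hits in $[r,t)$. Each remaining dash is followed by a soft hit or an exceptional piece, so there are at most $n+C\lambda$ of them. By (iii),
$$F_t-F_r\ge\frac{qn}2-\lambda-C\mu\,(gn+\lambda^2g^2)\ge\frac{qn}4-\frac g4 .$$
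This gives $G_t\ge G_r-g$. Since $0\le F\le5g$, it also gives $n\le Cg$. Free rounds occur only in exceptional pieces and in pieces that begin with soft hits. They number at most $C\lambda^2g^2\le g^4$. ∎

### C. Proof of Theorem 3

Divide time into blocks of length $\lceil D^5\rceil$, and consider a block on which the typical properties hold. Let $t^*$ be its first time with $G\ge4g$, or its end if there is no such time. By Lemma 4, at most $g^4+1$ free rounds precede $t^*$, and $G\ge2g$ after $t^*$.

Before $t^*$ the caps are inactive, so neither $U$ nor $V$ drops by more than $4g+1$. With (T2), this shows that $W$ rises by at most $2ND$ up to $t^*$.

Suppose that the rest of the block has $n$ rounds and $k$ extreme deaths. By (T1) it has at most $2k+3N$ births. So the change of $W$ over the whole block satisfies
$$\Delta W\le3Dk+CND-\mu Nn .$$
Since $2gk\le\sum k_tG_{t+1}$, we obtain
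$$\mu N\cdot\#\{\text{free rounds}\}\le\frac{3D}{2g}\sum k_tG_{t+1}+CND-\Delta W .$$

Take expectations and sum over the blocks. The terms $\Delta W$ telescope, $W$ is nonnegative, and the atypical blocks are negligible. Using (14) and $\mu g\ge\lambda^{-3}$,
$$\langle\mathbf 1_{\rm free}\rangle\le\frac{3D\lambda^3}{N}\langle|S|\rangle+D^{-3}.$$
For $D^2\lambda^8\le N\le D^3$, inequality (15) now gives $3\langle I\rangle\le\langle|S|\rangle/20+3D^{-3/2}$. By (6) and (7),
$$\underline N_m-\frac N3\ge\frac{2N}{45(D+2)}-1\ge\frac{cN}{D}. \qquad∎$$

## VI. Conclusion

For $R$ near 1 and $|d|$ large in the sense of Section II, the three-group game with weak payoff noise passes from segregation to clustering at $N=d^2/(1-R)^2$, up to logarithms. Without noise, clustering is already present at $N=d^2$, up to logarithms.

The proofs confirm the mechanism proposed in Ref. [8]. Without noise, the gap is wide in almost all rounds in which market impact matters, and a wide gap is costly for the extreme agents. With noise, a large imbalance leaves enough agents near the threshold to correct it quickly.

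Segregation at $\epsilon=0$, which would complete the law $N_c\sim d^2$, remains open. So do the removal of the logarithms and the extension to a continuous range of genes. Theorems 2 and 3 are asymptotic, and their constants do not reach the small values of $|d|$ used in simulations.
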